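\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{\Huge Gradient-Type Adaptive Regulators of Arbitrary Order: A Transcendence Degree Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which nonlinear parameterizations a gradient-type identifier can handle when its order is unrestricted. The regulated output is scalar, the regressors are measured, and the uncertainty is the sum of a real-analytic term $\psi(\alpha,s)$, an unknown bias, and at least one unknown linear term with its own regressor. We prove that a gradient-type regulator converging for all eventually periodic regressors exists on some open set of parameters and regressors if and only if the functions $\psi(\cdot,s)$ generate a field of \emph{finite transcendence degree}. Necessity assumes neither stability nor a Lyapunov function. It excludes $e^{\alpha s}$, $\tanh(\alpha s)$ and $\arctan(\alpha s)$ under any amount of overparameterization. Sufficiency is constructive. It holds near generic points, and on arbitrary compact boxes for rational models without poles, and it gives stability and a finite $L_2$ gain without excitation. With two linear terms, the same criterion characterizes nondegenerate smooth Lyapunov designs with fading memory.
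\end{abstract}

\section{Introduction}

A regulator can cancel a persistent disturbance only if it reproduces the input that holds the error at zero \cite{FW,IB}. When this input depends on unknown parameters, the usual remedy is to add an identifier. The classical adaptive regulators \cite{SIM,DMI} need those parameters to enter linearly.

Wang and Kellett \cite{WK} relaxed this requirement by means of an extended-state observer. The extra state estimates the mismatch $\sigma$ between the uncertain term and its model, and the identifier integrates $\sigma$ along a regressor-dependent direction $\beta$. This works when the parameterization has a ``monotonic-like structure'', one of their examples being the arctangent of a linear form. Identifiers of the same kind, under related monotonicity conditions, appear in \cite{TPL,LOSC,WK2,BS}. Other designs rely on convexity or concavity \cite{ASL}, or on a factorization into functions of the parameters and functions of the signals \cite{OGNPR}. Rational and differential-algebraic models can be rearranged into linear regressions \cite{Bos,LG}. General parameterizations have been treated by different mechanisms, such as a dense search under persistent excitation \cite{TSNL} or the minimization of a cumulative loss \cite{Li}.

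These results give sufficient conditions. They leave open whether the restrictions on gradient-type laws come from the problem or from the proofs. A designer may add states, use a model from outside the parameterized family, and let $\beta$ depend on the whole state. It is conceivable that enough freedom of this kind would handle every smooth parameterization. We know of no earlier result that decides this, even for one exponential or one sigmoid accompanied by linear terms.

This paper answers the question for analytic models that contain an unknown bias and an unknown linear term. A family of functions can be linearly parameterized when it has finite \emph{dimension}. We show that it admits a convergent gradient-type regulator of some finite order, on some open set, exactly when it has finite \emph{transcendence degree} (Theorem~\ref{thm}). Thus every algebraic nonlinearity can be handled near generic points, whether monotone or not. On the other hand, $\arctan(\alpha s)+c_0+c_1v$ cannot be handled on any open set, although each of its terms is monotonic-like. For such a model, every gradient-type regulator that works for constant regressors has a periodic solution with nonzero error under some smooth periodic regressor.

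The necessity proof has two parts. First, we regard the regressor as a control acting on the identifier. Unless a certain function of finite rank vanishes together with $\sigma$, this control can steer the identifier around a closed loop. Second, we show that the linear parameters force such a function to yield a polynomial equation for $\psi$.

Section~\ref{sec-2} states the problem and introduces the transcendence degree. Section~\ref{sec-3} contains the design, the two converse results and the main theorem. Examples are given in Section~\ref{sec-4}, conclusions in Section~\ref{sec-5}, and the longer proofs in the Appendix.

{\bf Notations:} Smooth means $C^\infty$ and analytic means real analytic. A \emph{box} is a nonempty product of bounded open intervals whose closure lies in the domain under consideration. A bar over a set denotes its closure. A function of two groups of variables $(\theta,r)$ is \emph{separable} if it equals $a(\theta)^\top b(r)$ for smooth maps $a,b$ into some finite-dimensional space. Sums and products of separable functions are separable.

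\section{Preliminaries}\label{sec-2}

\subsection{Problem Statement}

Consider the error system
\begin{equation}\label{plant}
\dot x=\phi(\theta,r)+u
\end{equation}
with regulated output $x\in\R$, control $u\in\R$, an unknown constant $\theta$ in a box $\Theta$, and a measured exogenous signal $r(t)$ in a box $R$. We call $r$ the regressor.

A \emph{gradient-type regulator of order $N$} is a system
\begin{equation}\label{reg}
u=-\kappa x-H(\xi,r),\qquad \dot\xi=\beta(\xi,r)\,\chi(\sigma),
\end{equation}
driven by the extended state
\begin{equation}\label{sigma}
\sigma=\dot x+\kappa x=\phi(\theta,r)-H(\xi,r).
\end{equation}
Here $\kappa>0$, the state $\xi$ ranges over an open subset of $\R^N$, and $H$ and $\beta$ are smooth. The function $\chi$ is locally Lipschitz, with $\sigma\chi(\sigma)>0$ for $\sigma\neq0$. No relation is assumed between $N$ and the number of parameters, or between $H$, $\beta$ and $\phi$.

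A regressor is \emph{admissible} if it takes values in $R$, is piecewise constant with finitely many jumps up to some finite time, and is smooth and periodic afterwards. Constant regressors are admissible.

\begin{definition}\label{def-conv}
The regulator (\ref{reg}) is \emph{convergent} on $\Theta\times R$ if there is an initial state $\xi_0$ such that, for every $\theta\in\Theta$ and every admissible regressor, the solution exists for all $t\ge0$ and $x(t)\to0$.
\end{definition}

The value $x(0)$ plays no role in this definition. No stability, boundedness or rate is required, and a single initial state suffices. The problem is to determine for which $\phi$ a convergent regulator exists.

\begin{remark}
The form (\ref{reg}) includes gradient, normalized gradient and mirror descent laws \cite{BS}, and the laws of \cite{TPL}. It also includes the identifier of \cite{WK} with an exact extended state, wherever its dead zone is inactive. In \cite{WK} the regressor is the state of the immersed dynamics and is not measured. Here it is measured, and the identifier must work for every admissible regressor. Our negative results grant the regulator exact knowledge of $\sigma$. Our design can be implemented without it.
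\end{remark}

\subsection{Standing Assumptions}

\begin{assumption}\label{ass}
For some $k\ge1$,
\begin{equation}\label{phi}
\phi(\theta,r)=\psi(\alpha,s)+c_0+\sum_{i=1}^{k}c_iv_i ,
\end{equation}
where $\theta=(\alpha,c)\in\mathcal A\times\R^{k+1}$ and $r=(s,v)\in\mathcal S\times\R^k$. The sets $\mathcal A\subset\R^m$ and $\mathcal S\subset\R^n$ are open and connected, and $\psi$ is analytic on $\mathcal A\times\mathcal S$.
\end{assumption}

Thus the nonlinear term is arbitrary, but it is accompanied by a constant disturbance and by an unknown gain on an independent signal.

\begin{definition}
The \emph{transcendence degree} $\td(\psi)$ is the supremum of the integers $j$ for which there are $s_1,\dots,s_j\in\mathcal S$ such that the functions $\psi(\cdot,s_1),\dots,\psi(\cdot,s_j)$ satisfy no nontrivial polynomial identity with real coefficients.
\end{definition}

This is the transcendence degree over $\R$ of the field generated by the functions $\psi(\cdot,s)$. With ``linear'' in place of ``polynomial'', finiteness would mean that $\psi$ is separable. The following lemma is the analogue of that fact.

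\begin{lemma}\label{lem-alg}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{itemize}
\item[(i)] $\td(\psi)<\infty$.
\item[(ii)] On some box in $\mathcal A\times\mathcal S$ there is a polynomial $P(\alpha,s,Y)$ in $Y$, with separable coefficients that do not all vanish identically, such that
\begin{equation}\label{P}
P(\alpha,s,\psi(\alpha,s))=0 .
\end{equation}
\item[(iii)] There is such a polynomial on all of $\mathcal A\times\mathcal S$, with $\partial_YP(\alpha,s,\psi(\alpha,s))\ne0$ on a dense open set.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app-alg}.
\end{proof}

\section{Adaptive Regulator Design and Its Limits}\label{sec-3}

\subsection{Adaptive Regulator Design}

The design uses an implicit equation for $\phi$ that is linear in a larger set of parameters.

\begin{definition}\label{def-imp}
The function $\phi$ is \emph{implicitly linear} on a box $\Theta\times R$ if there are smooth $\R^N$-valued maps $a(\theta)$ and $b(r,y)$, and a compact interval $I$ containing $\phi(\bar\Theta\times\bar R)$ in its interior, such that on $\bar\Theta\times\bar R\times I$
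\begin{equation}\label{imp}
a(\theta)^\top b(r,\phi(\theta,r))=0,\quad a(\theta)^\top\partial_yb(r,y)<0 .
\end{equation}
\end{definition}

For instance, let $\phi=\phi_1/\phi_2$ with $\phi_1,\phi_2$ separable and $\phi_2>0$. Then $a^\top b=\phi_1-y\phi_2$ satisfies (\ref{imp}) on every box. If $\psi$ is such a ratio, so is (\ref{phi}).

Suppose that (\ref{imp}) holds, and let $\mathcal C$ be the closed $\varepsilon$-neighborhood of the convex hull of $a(\bar\Theta)$. For small $\varepsilon>0$ there are constants $0<\mu\le\bar\mu$ such that
\[
-\bar\mu\le\hat a^\top\partial_yb(r,y)\le-\mu\quad\text{on }\mathcal C\times\bar R\times I,
\]
and $\hat a^\top b(r,\cdot)$ is positive at the left end of $I$ and negative at the right end. Indeed, these inequalities are linear in $\hat a$ and hold with a uniform margin on $a(\bar\Theta)$. Hence the equation $\hat a^\top b(r,y)=0$ has a unique root $y=\hat\phi(\hat a,r)$ in $I$, and this root is smooth. For $\xi\in\R^N$ define
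\begin{equation}\label{design}
\begin{gathered}
\Lambda(\xi)=\log\int_{\mathcal C}e^{\xi^\top\hat a}\,d\hat a,\\
H(\xi,r)=\hat\phi(\nabla\Lambda(\xi),r),\quad \beta(\xi,r)=b(r,H(\xi,r)).
\end{gathered}
\end{equation}
The gradient and Hessian of $\Lambda$ are the mean and covariance of a probability density on $\mathcal C$. So $\nabla\Lambda\in\mathcal C$, the Hessian is positive definite, and there are constants with $|\beta|\le k_1$ and $\|\nabla^2\Lambda\|\le k_2$.

If $r$ is $C^1$ and $\dot r$ is known, a measurement of $\sigma$ can be avoided by using
\begin{equation}\label{impl}
\begin{aligned}
u&=-\kappa x-H(\hat\xi,r), &\quad \xi&=\eta+\beta(\hat\xi,r)x,\\
\dot{\hat\xi}&=\ell(\xi-\hat\xi), & \dot\eta&=\big(\kappa\beta(\hat\xi,r)-\dot\beta\big)x ,
\end{aligned}
\end{equation}
where $\dot\beta=\partial_\xi\beta(\hat\xi,r)\dot{\hat\xi}+\partial_r\beta(\hat\xi,r)\dot r$ is a known signal.

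\begin{proposition}\label{prop-design}
Let $\phi$ be implicitly linear on $\Theta\times R$, let $\kappa>0$, and define $H$ and $\beta$ by (\ref{design}).
\begin{itemize}
\item[(i)] The regulator (\ref{reg}) with $\chi(\sigma)=\sigma$ is convergent on $\Theta\times R$, from every initial state.
\item[(ii)] Add a disturbance $\delta\in L_2$ to the right side of (\ref{plant}), and apply (\ref{impl}) with $\ell\ge k_1^2(1+k_2)^2/\mu$. For every $\theta\in\Theta$, every $C^1$ regressor in $R$ and every initial state, the solution is bounded and $x(t)\to0$. The $L_2$ gain from $\delta$ to $x$ is at most $2\bar\mu/(\mu\kappa)$. For $\delta=0$ there is an equilibrium with $x=0$ that is stable uniformly in the regressor.
\end{itemize}
\end{proposition}
\begin{proof}
Let $V(\xi,\theta)=\Lambda(\xi)-\xi^\top a(\theta)$. Since $\mathcal C$ contains the ball of radius $\varepsilon$ around $a(\theta)$, the function $V-\varepsilon|\xi|/2$ is bounded below. So $V$ is proper and strictly convex in $\xi$. At its minimizer $\xi^*$ we have $\nabla\Lambda=a(\theta)$, and therefore $H(\xi^*,r)=\phi(\theta,r)$ for all $r$. By construction $\nabla\Lambda^\top\beta=0$. Hence (\ref{imp}) and the mean value theorem give
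\begin{equation}\label{sector}
\partial_\xi V\,\beta=-a(\theta)^\top b(r,H)=-\lambda\,(\phi-H)
\end{equation}
for some $\lambda\in[\mu,\bar\mu]$.

In case (i), $\dot V\le-\mu\sigma^2$. So $\xi$ is bounded and $\sigma\in L_2$. Since $\dot x=-\kappa x+\sigma$, it follows that $x\to0$.

In case (ii), put $\sigma=\dot x+\kappa x=\phi-H(\hat\xi,r)+\delta$ and $\tilde\xi=\xi-\hat\xi$. Then $\dot\xi=\beta(\hat\xi,r)\sigma$. Apply (\ref{sector}) at $\hat\xi$, and let
\[
W=V(\xi,\theta)+\tfrac12|\tilde\xi|^2+\tfrac14\mu\kappa x^2 .
\]
We obtain
\begin{align*}
\dot W\le{}&-\mu\sigma^2+\bar\mu|\delta||\sigma|+k_1(1+k_2)|\tilde\xi||\sigma|\\
&-\ell|\tilde\xi|^2-\tfrac14\mu\kappa^2x^2+\tfrac14\mu\sigma^2\\
\le{}&-\tfrac14\mu(\sigma^2+\kappa^2x^2)+(\bar\mu^2/\mu)\,\delta^2 ,
\end{align*}
where Young's inequality charges $\mu\sigma^2/4$ to each cross term. The function $W$ is proper in $(x,\xi,\hat\xi)$ and has a strict minimum at $(0,\xi^*,\xi^*)$. Also $|\eta-\xi|\le k_1|x|$. All claims follow.
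\end{proof}

\begin{remark}
The ingredients of this design have precedents. Implicit linear regressions are used in \cite{Bos,LG}, and convex potentials in \cite{BS}. The proportional term in (\ref{impl}) is that of \cite{AO,TPL}, and the filter is a high-order tuner in the sense of \cite{Morse}. The main contribution here is the converse, to which we now turn.
\end{remark}

\subsection{Separable Functions Vanishing with the Error}

In (\ref{sector}), for fixed $\xi$, the separable function $a^\top\beta$ vanishes wherever $\phi=H$. The next lemma shows that this is possible only for algebraic $\psi$, whatever model is used in place of $H$.

\begin{lemma}\label{lem-key}
Let Assumption~\ref{ass} hold with $k=1$. Suppose that on a box $U\times R'$ there are a smooth function $h(r)$ and a separable function $K(\theta,r)$ such that
\begin{itemize}
\item[(i)] the set $Z=\{(\theta,r)\in U\times R':\phi(\theta,r)=h(r)\}$ is nonempty, and $K=0$ on $Z$;
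\item[(ii)] $K$ does not vanish identically on any nonempty open set.
\end{itemize}
Then $\td(\psi)<\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-key}.
\end{proof}

\subsection{Necessity for Gradient-Type Regulators}

\begin{proposition}\label{prop-loop}
Let Assumption~\ref{ass} hold and let $\td(\psi)=\infty$. Take any box $\Theta\times R$, any regulator (\ref{reg}) and any initial state $\xi_0$. Suppose that for all $\theta\in\Theta$ and all constant regressors in $R$, the solution from $\xi_0$ exists for all $t\ge0$ and $x(t)\to0$.

Then there are $\theta\in\Theta$ and an admissible regressor for which $(\xi,r)$ is periodic after a finite time, and $x$ converges to a nonzero periodic function. In particular, no gradient-type regulator of any order is convergent on any box.
\end{proposition}
\begin{proof}
See Appendix~\ref{app-loop}.
\end{proof}

\begin{remark}
The failure is not caused by a lack of excitation. Let $k=1$. The proof allows the periodic regressor to visit any prescribed finite subset of a certain box $R'$. For an analytic function with $q$ parameters, $2q+1$ generic points of $R'$ distinguish any two parameter values that give different functions \cite{Sontag}. So the data from a single period can be made to determine $\phi(\theta,\cdot)$, while the error still persists.
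\end{remark}

\subsection{Necessity for Lyapunov Designs}

Many regulators contain observers, filters or gain matrices, and are not of the form (\ref{reg}). Any smooth dynamic feedback from $(x,r)$ to $u$ produces a closed loop
\begin{equation}\label{cl}
\dot\zeta=f(\zeta,r,\theta):=F(\zeta,r)+G(\zeta,r)\,\phi(\theta,r)
\end{equation}
with smooth $F$ and $G$. The same holds if the update laws also depend affinely on $\sigma$.

\begin{definition}\label{def-lyap}
A system (\ref{cl}) is a \emph{Lyapunov design with fading memory} if there is a smooth function $V(\zeta,\theta)$ with $\partial_\zeta V f\le0$ near some point $(\zeta^*,r^*,\theta^*)$, and
\begin{itemize}
\item[(i)] at this point, $f=0$, $\partial_\zeta V=0$ and $G^\top\partial^2_\zeta V\,G>0$;
\item[(ii)] for all $r$ near $r^*$, the vector $f(\zeta^*,r,\theta^*)$ lies in the range of $J=\partial_\zeta f(\zeta^*,r^*,\theta^*)$.
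\end{itemize}
\end{definition}

\begin{remark}
Condition (i) asks $V$ to be nondegenerate only in the direction in which the uncertainty acts. Condition (ii) holds if $\zeta^*$ is an equilibrium for every regressor when $\theta=\theta^*$. It also holds if $\zeta=(\zeta_1,\zeta_2)$, the component $f_1$ vanishes whenever $(\zeta_1,\theta)=(\zeta_1^*,\theta^*)$, and $\partial f_2/\partial\zeta_2$ is invertible at the given point. In that case the range of $J$ contains all vectors $(0,w)$. Thus $\zeta_2$ may consist of filtered regressors, or of a least-squares gain that settles exponentially under a constant regressor.
\end{remark}

\begin{proposition}\label{prop-lyap}
Let Assumption~\ref{ass} hold with $k\ge2$. If a Lyapunov design with fading memory exists, of any finite order, then $\td(\psi)<\infty$.
\end{proposition}
\begin{proof}
By freezing the remaining linear terms we may assume $k=2$. We work near the starred point. Let
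\[
\Sigma=\{\theta:\phi(\theta,r^*)=\phi(\theta^*,r^*)\},
\]
and let $p(\theta)=\partial_\zeta V(\zeta^*,\theta)$, a row vector. For $\theta\in\Sigma$ we have $f(\cdot,r^*,\theta)=f(\cdot,r^*,\theta^*)$. So, for $r=r^*$, the function $\partial_\zeta Vf$ attains its maximum $0$ at $\zeta^*$. Differentiating in $\zeta$ gives $p(\theta)J=0$. By condition (ii), for $\theta\in\Sigma$,
\begin{equation}\label{tight}
p(\theta)f(\zeta^*,r,\theta)=K(\theta,r)\,\big(\phi(\theta,r)-h(r)\big)\le0,
\end{equation}
where $K=p(\theta)G(\zeta^*,r)$ and $h=\phi(\theta^*,\cdot)$.

Fix $v_2=v_2^*+\epsilon$ with a small $\epsilon\neq0$. On $\Sigma$ we then have $\phi=\psi(\alpha,s)+\tilde c_0+c_1v_1$, where
\[
\tilde c_0=\phi(\theta^*,r^*)-\psi(\alpha,s^*)-c_1v_1^*+\epsilon c_2 .
\]
The variables $(\alpha,\tilde c_0,c_1)$ are coordinates on $\Sigma$, so this is the model (\ref{phi}) with $k=1$. Take a small box in these coordinates around $\theta^*$ and $(s^*,v_1^*)$. The set $Z=\{\phi=h\}$ is nonempty, and $\phi-h$ changes sign across it as $\tilde c_0$ varies. By (\ref{tight}), $K=0$ on $Z$. If $K$ vanishes on no open subset of the box, Lemma~\ref{lem-key} completes the proof.

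Otherwise $K\equiv0$ on a smaller box. There, by (\ref{tight}), $\partial_\zeta Vf$ again has a maximum at $\zeta^*$. Differentiating in the direction $G$ gives $\pi_0+\pi_1\phi=0$, where
\begin{align*}
\pi_0&=G^\top\partial_\zeta^2V\,F+p\,(\partial_\zeta F)G,\\
\pi_1&=G^\top\partial_\zeta^2V\,G+p\,(\partial_\zeta G)G
\end{align*}
are evaluated at $\zeta^*$ and are separable. By condition (i), $\pi_1>0$ if $\epsilon$ and the box are small. Freezing $\tilde c_0$, $c_1$ and $v_1$ gives a relation (\ref{P}) of degree one, and Lemma~\ref{lem-alg} applies.
\end{proof}

\subsection{Solvability of the Adaptive Regulation Problem}

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{itemize}
\item[(a)] $\td(\psi)<\infty$.
\item[(b)] A gradient-type regulator of some finite order is convergent on some box.
\item[(c)] Every point of a dense open set of pairs $(\theta,r)$ lies in a box on which $\phi$ is implicitly linear, and on which Proposition~\ref{prop-design} therefore applies.
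\end{itemize}
If $k\ge2$, they are also equivalent to the following.
\begin{itemize}
\item[(d)] There is a Lyapunov design with fading memory of some finite order.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a), take $P$ from Lemma~\ref{lem-alg}(iii), and consider a point $(\theta,r)$ at which $\partial_YP(\alpha,s,\psi)\neq0$. Expanding the powers shows that
\[
\pm P\Big(\alpha,s,\;y-c_0-\sum_{i=1}^kc_iv_i\Big)=a(\theta)^\top b(r,y)
\]
for suitable $a$ and $b$. This function vanishes at $y=\phi$. Choose the sign so that its $y$-derivative is negative there. Then (\ref{imp}) holds for a short interval $I$ around $\phi(\theta,r)$ and a sufficiently small box. This proves (c).

Proposition~\ref{prop-design} shows that (c) implies (b). Its first design also gives (d). To see this, take $\zeta=(x,\xi)$, $\zeta^*=(0,\xi^*)$ and the function $V+\mu\kappa x^2/2$. Its derivative is at most $-\mu(\sigma^2-\kappa x\sigma+\kappa^2x^2)\le0$, its Hessian is positive definite, $G\ne0$, and $\zeta^*$ is an equilibrium for every $r$.

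Finally, (b) implies (a) by Proposition~\ref{prop-loop}. For $k\ge2$, (d) implies (a) by Proposition~\ref{prop-lyap}.
\end{proof}

\section{Illustrative Examples}\label{sec-4}

We begin with nonlinearities that arise in reaction kinetics, neural networks, vibration and friction models.

\begin{corollary}\label{cor}
Let $\psi$ be one of
\[
e^{\alpha s},\ \ \tanh(\alpha s),\ \ \sin(\alpha s),\ \ s^{\alpha},\ \ e^{-(s/\alpha)^2},\ \ \arctan(\alpha s),
\]
on $\alpha,s>0$, possibly multiplied by an unknown amplitude. For $k\ge1$, no gradient-type regulator of any order is convergent for (\ref{phi}) on any box. For $k\ge2$, there is no Lyapunov design with fading memory.
\end{corollary}
\begin{proof}
We show that $\td(\psi)=\infty$. Freezing the amplitude cannot increase the transcendence degree, so we set it to one.

If $\lambda_1,\dots,\lambda_j$ are rationally independent, the monomials in $e^{\lambda_1t},\dots,e^{\lambda_jt}$ are distinct exponentials. These $j$ functions are therefore algebraically independent. This settles $e^{\alpha s}$, $s^\alpha$ and, with $t=\alpha^{-2}$, $e^{-(s/\alpha)^2}$. It also settles $\tanh(\alpha s)$ and $\sin(\alpha s)$, because $e^{\alpha s}$ and $e^{\mathrm i\alpha s}$, respectively, are algebraic over them.

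Now suppose that a polynomial $Q$ vanishes on the functions $\arctan(\alpha s_i)$, $1\le i\le j$, with distinct $s_i$. Analytic continuation around $\alpha=\mathrm i/s_i$ adds $\pm\pi$ to the $i$-th function and leaves the others unchanged. So $Q$ vanishes on a translate of $\pi\mathbb Z^j$, and hence $Q=0$.
\end{proof}

The linear terms cannot simply be dropped from Assumption~\ref{ass}. By itself, $\arctan(\alpha s)$ satisfies (\ref{imp}) with $a^\top b=\alpha s-\tan y$, and Proposition~\ref{prop-design} applies to it. Thus the class of models that admit a convergent gradient-type regulator is not closed under addition.

The criterion also separates models that look alike. A sigmoid with an unknown slope is excluded by Corollary~\ref{cor}. A sigmoid with an unknown threshold,
\[
\tanh(s-\alpha)=\frac{e^{2s}-e^{2\alpha}}{e^{2s}+e^{2\alpha}},
\]
is a ratio of separable functions. It can be handled on every box, with any number of linear terms.

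Finally, take the nonlinearity of the oscillator in \cite{WK}, with an unknown bias and stiffness:
\[
\phi=\frac{(1-w_1^2)w_2}{1+\rho w_1}+c_0+c_1w_1,\quad |\rho|\le0.2,\ |w_i|\le3 .
\]
The monotonic-like condition requires the rank-one matrix $\beta(w)\,\partial_\theta\phi$ to have a semidefinite quadratic form. Where $\beta\ne0$, this forces $\partial_\theta\phi$ to be parallel to $\beta(w)$ for all $\theta$. That is impossible if $(1-w_1^2)w_1w_2\ne0$. Nevertheless, (\ref{imp}) holds with
\begin{align*}
a&=\col(1,\ \rho,\ c_0,\ c_1+\rho c_0,\ \rho c_1),\\
b&=\col\big((1-w_1^2)w_2-y,\ -w_1y,\ 1,\ w_1,\ w_1^2\big),
\end{align*}
since $a^\top\partial_yb=-(1+\rho w_1)\le-0.4$. With $w$ measured, Proposition~\ref{prop-design} gives a gradient-type regulator of order five for (\ref{plant}), for any bounded range of $(c_0,c_1)$ and without excitation.

\section{Conclusion}\label{sec-5}

For analytic models with an unknown bias and an independent linear term, finite transcendence degree is necessary and sufficient for the existence of a convergent gradient-type regulator on some open set. When it holds, stability and a finite $L_2$ gain are available near generic points. When it fails, no increase of the order helps. The negative results concern regulators that must work for all admissible regressors. They do not exclude designs tailored to one exosystem, sign-independent search, or estimators that retain past data permanently.

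\appendix

\subsection{Proof of Lemma \ref{lem-alg}}\label{app-alg}

Let $m_1,\dots,m_l$ be analytic functions of $(\alpha,\lambda)$, with $\lambda$ in a connected open set. For given $\lambda$, they are linearly dependent functions of $\alpha$ exactly when $\det[m_i(\alpha_j,\lambda)]=0$ for all $\alpha_1,\dots,\alpha_l$. The set of such $\lambda$ is closed, and it either has empty interior or is the whole domain. Applying this to the monomials of each degree, and using Baire's theorem, gives the following fact.

(F) If finitely many analytic functions $g_i(\cdot,\lambda)$ are algebraically dependent for all $\lambda$ in a nonempty open set, then there is $D$ such that, for every $\lambda$, they satisfy a nontrivial polynomial identity of degree at most $D$.

\emph{(ii) implies (i).} Let $a_1(\alpha),\dots,a_l(\alpha)$ be the factors that occur in the coefficients of $P$. Let some coefficient be nonzero at $(\alpha_0,s_0)$. Taking Taylor series at $\alpha_0$ is a ring homomorphism into the formal power series, which form an integral domain. It is injective on analytic functions on $\mathcal A$. For $s$ near $s_0$, the series of $\psi(\cdot,s)$ is a root of a nonzero polynomial over the field generated by the series of $a_1,\dots,a_l$. This field has transcendence degree at most $l$. So any $l+1$ functions $\psi(\cdot,s_i)$ with all $s_i$ near $s_0$ are algebraically dependent. By (F), with $\lambda=(s_1,\dots,s_{l+1})$, the same holds for arbitrary $s_i\in\mathcal S$. Hence $\td(\psi)\le l$.

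\emph{(i) implies (iii).} Let $a_i=\psi(\cdot,s_i)$, $1\le i\le\td(\psi)$, be algebraically independent. By (F) there is $D$ such that the monomials of degree at most $D$ in the $a_i$ and $\psi(\cdot,s)$ are linearly dependent for every $s$. Choose a minimal sublist $m_0,\dots,m_l$ with this property. By minimality there are $s'$ and $\alpha_1,\dots,\alpha_l$ with
\[
\det[m_i(\alpha_j,s')]_{1\le i,j\le l}\neq0 .
\]
Put $\alpha_0=\alpha$, and expand the identity $\det[m_i(\alpha_j,s)]_{0\le i,j\le l}=0$ along the column $j=0$. This gives
\[
\sum_{i=0}^l b_i(s)\,m_i(\alpha,s)=0
\]
with analytic $b_i$ and $b_0(s')\ne0$. Replacing $\psi(\alpha,s)$ by $Y$ in the monomials yields a polynomial $P$ satisfying (\ref{P}). It is nonzero because the $a_i$ are algebraically independent. Let $j\geq1$ be the least integer for which $\partial_Y^jP(\alpha,s,\psi)\not\equiv0$, and replace $P$ by $\partial_Y^{j-1}P$. Analyticity then gives (iii).

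That (iii) implies (ii) is immediate. $\blacksquare$

\subsection{Proof of Lemma \ref{lem-key}}\label{app-key}

We use a version with parameters of a classical fact about Wronskians \cite{Bocher}.

(W) Let $f(p,t)\in\R^N$ be smooth on a nonempty open set, with $t$ scalar. Then there are an integer $d\ge0$ and a box on which $f,\partial_tf,\dots,\partial_t^{d-1}f$ are independent, and their span $\mathcal W$ contains $f$ and does not depend on $t$. If the Wronskian determinant of $f$ vanishes identically, then on some box $n(p)^\top f(p,t)=0$ for a smooth, nowhere zero $n$.

To prove (W), let $d$ be the largest integer for which these vectors are independent at some point. On a box around that point they remain independent, and $\partial_t^df$ lies in their span. The $t$-derivative of their exterior product is then a multiple of that product, so $\mathcal W$ is independent of $t$. If the Wronskian vanishes then $d<N$, and we take for $n$ a local section of $\mathcal W^\perp$.

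\emph{Step 1: Coordinates.} Write $K=a(\alpha,c)^\top b(s,v)$ and put $g(\alpha,s,v)=h(s,v)-\psi(\alpha,s)$. Then $Z=\{c_0+c_1v=g\}$, and $(\alpha,s,v,c_1)$ are coordinates on $Z$.

If $\partial_sg\equiv0$ on $Z$, then $\psi$ is locally the sum of a function of $\alpha$ and a function of $s$, and Lemma~\ref{lem-alg} applies. Otherwise the map from $Z$ to $(\alpha,v,y,c_1)$, with $y=g$, is a submersion at some point. Its image then contains a box $O\times I_1$, where $(\alpha,v,y)\in O$ and $c_1\in I_1$. We shrink this box several times below. Each of its points always comes from a point of $Z$.

\emph{Step 2: The span of $a$ along a line.} Apply (W), with $t=c_1$, to
\[
f(\alpha,v,y,c_1)=a(\alpha,\,y-c_1v,\,c_1).
\]
We obtain a subspace $\mathcal W(\alpha,v,y)$, whose dimension $d$ is positive by hypothesis (ii). It is spanned by the vectors
\begin{equation}\label{jets}
\big((\partial_{c_1}-v\,\partial_{c_0})^ja\big)(\alpha,c),\qquad 0\le j<d,
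\end{equation}
at any $c=(y-c_1v,c_1)$ with $c_1\in I_1$. Shrink the box so that one $d\times d$ submatrix of the matrix with columns (\ref{jets}) is invertible throughout. Multiplying on the right by its inverse gives a basis matrix that depends only on $\mathcal W$. Denote it by $\Omega(\alpha,v,y)$.

By Cramer's rule, each entry $\omega$ of $\Omega$ is a ratio of $d\times d$ minors of (\ref{jets}). For fixed $(\alpha,c)$, these minors are polynomials in $v$ of degree at most $D=d(d-1)/2$. Therefore, at every point of $O\times I_1$, the function
\begin{equation}\label{line}
\tau\mapsto\omega(\alpha,\,v+\tau,\,y+c_1\tau)
\end{equation}
is, near $\tau=0$, a ratio of polynomials of degree at most $D$.

\emph{Step 3: $\Omega$ is rational in $y$.} This step is a variant of the classical theorem on separately rational functions \cite{BM}. Fix $(\alpha,v,y)\in O$. For $\nu\in\R^2$, let $\Delta(\nu)$ be the Wronskian determinant at $\tau=0$ of the $2D+2$ functions
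\[
\tau^j,\quad \tau^j\omega(\alpha,v+\nu_1\tau,y+\nu_2\tau),\qquad 0\le j\le D .
\]
The $i$-th derivative at zero of either function with index $j$ vanishes if $i<j$. Otherwise it is a homogeneous polynomial in $\nu$ of degree $i-j$, possibly zero. Hence $\Delta$ is a homogeneous polynomial. By (\ref{line}), $\Delta(1,c_1)=0$ for all $c_1\in I_1$. So $\Delta\equiv0$, and in particular $\Delta(0,1)=0$.

Thus the Wronskian, with respect to $y$, of the functions $y^j$ and $y^j\omega$ vanishes on $O$. By (W), on a smaller box we have $Q_2\omega=Q_1$, where $Q_1$ and $Q_2$ are polynomials in $y$, not both zero, with coefficients smooth in $(\alpha,v)$. Then $Q_2$ is not the zero polynomial, and we shrink the box so that it has no zeros. Treating each entry in turn, we obtain a nowhere zero function $Q$ on $O$ such that $Q\Omega$ is a polynomial in $y$ with coefficients smooth in $(\alpha,v)$.

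\emph{Step 4: The equation for $\psi$.} Let $E$ be the set of $(\alpha,s,v)$ with $(s,v)\in R'$ and $(\alpha,v,g)\in O$. It is open, and it is nonempty by Step~1. On $E$ consider the vector of polynomials in $y$
\[
\Pi(\alpha,s,v,y)=(Q\Omega)(\alpha,v,y)^\top b(s,v).
\]
At $y=g$, hypothesis (i) gives $f^\top b=0$ for all $c_1\in I_1$. Differentiating in $c_1$ shows that $b\perp\mathcal W$. Hence $\Pi(\alpha,s,v,g)=0$ on $E$.

If $\Pi$ were the zero polynomial at every point of $E$, then $K=f^\top b$ would vanish on an open set, because $f\in\mathcal W$. This is excluded by hypothesis (ii). So some component $\Pi_i$ is a nonzero polynomial at some $(\alpha_0,s_0,v_0)\in E$. The polynomial
\[
P(\alpha,s,Y)=\Pi_i\big(\alpha,s,v_0,\,h(s,v_0)-Y\big)
\]
has separable coefficients, is nonzero at $(\alpha_0,s_0)$, and satisfies (\ref{P}) near that point. Lemma~\ref{lem-alg} gives $\td(\psi)<\infty$. $\blacksquare$

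\subsection{Proof of Proposition \ref{prop-loop}}\label{app-loop}

By freezing the other linear terms and absorbing them into $c_0$, we may assume $k=1$. We regard $\sigma$ as the function $\sigma(\xi,\theta,r)$ given by (\ref{sigma}). One observation is used repeatedly. Consider a compact integral arc of $\pm\beta(\cdot,r)$ along which $\pm\sigma(\cdot,\theta,r)>0$, with matching signs. Under the constant regressor $r$, the identifier traverses this arc in finite time.

\emph{Step 1: A reachable state at which $\sigma$ changes sign.} Choose $(\theta^0,r^0)\in\Theta\times R$ with $\sigma(\xi_0,\theta^0,r^0)\neq0$. We take this value to be negative, the other case being symmetric. Under the constant regressor $r^0$, $\sigma$ stays negative, because its zeros are equilibria of the identifier. Since $x\to0$, we have $\inf_t|\sigma|=0$.

Let $\xi_1$ be the first state at which $\sigma=-\epsilon$, for a small $\epsilon>0$. Along the arc from $\xi_0$ to $\xi_1$, $H(\cdot,r^0)\ge H(\xi_1,r^0)$. So $\xi_1$ is reached under every $\theta$ that satisfies
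\begin{equation}\label{reach}
\phi(\theta,r^0)<H(\xi_1,r^0).
\end{equation}
Increase the bias in $\theta^0$ by $\epsilon$, so that $\sigma=0$ at $(\xi_1,r^0)$. Next perturb $c$, keeping $c_0+c_1v^0$ fixed, so that $\partial_v\sigma\ne0$ there. Finally decrease $c_0$ slightly. By the implicit function theorem we obtain $(\theta^1,r^1)\in\Theta\times R$ such that $\theta^1$ satisfies (\ref{reach}), and such that $\sigma=0$ and $\partial_v\sigma\neq0$ at $(\xi_1,\theta^1,r^1)$.

Choose a box $\Xi_1\times U_1\times R_1$ around this point, with $U_1\times R_1\subset\Theta\times R$, on which $\partial_v\sigma\ne0$ and (\ref{reach}) holds. Take $\Xi_1$ so small that $\sigma(\xi,\theta^1,\cdot)$ has a zero in $R_1$ for every $\xi\in\Xi_1$.

\emph{Step 2: A reachable manifold.} We use the maximal rank argument of Krener \cite{Krener}. Consider finite concatenations of integral arcs of fields $\pm\beta(\cdot,r_i)$, $r_i\in R_1$, with positive durations. We require that they start at $\xi_1$, stay in $\Xi_1$, and satisfy $\pm\sigma(\cdot,\theta^1,r_i)>0$ along the $i$-th arc. Choose one whose endpoint, as a function of the durations, has the largest possible rank. By the constant rank theorem, the endpoints for nearby durations form an embedded submanifold $M$.

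Let $\xi\in M$ and $r\in R_1$, with $\sigma(\xi,\theta^1,r)\ne0$. Then $\beta(\xi,r)\in T_\xi M$, since otherwise a short additional arc would raise the rank. Such $r$ are dense in $R_1$, so all fields $\beta(\cdot,r)$, $r\in R_1$, are tangent to $M$.

The sign conditions are open in $\theta$ and in the durations. After shrinking $M$, and shrinking $U_1$ around $\theta^1$, every point of $M$ can therefore be reached from $\xi_0$ by a piecewise constant regressor, under every $\theta\in U_1$. Now pick a zero of $\sigma(\cdot,\theta^1,\cdot)$ in $M\times R_1$, and shrink $M$ and $R_1$ around it. Since $\partial\sigma/\partial c_0=1$, we can ensure that
\begin{equation}\label{zero}
\forall(\xi,r)\in M\times R_1\ \ \exists\,\theta\in U_1:\ \sigma(\xi,\theta,r)=0 .
\end{equation}

\emph{Step 3: The space of update directions.} For a box $R'\subset R_1$ let
\[
B(\xi,R')=\spn\{\beta(\xi,r):r\in R'\}.
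\]
Choose a nonempty open set $M'\subset M$ and a box $R'\subset R_1$ that minimize $d=\max_{\xi\in M'}\dim B(\xi,R')$. For each box $R''\subset R'$, the set of $\xi\in M'$ with $\dim B(\xi,R'')=d$ is open, and it is dense by minimality. Apply Baire's theorem to the boxes with rational vertices. This gives $\xi_2\in M'$ and a $d$-dimensional space $B$ with
\begin{equation}\label{span}
B(\xi_2,R'')=B\quad\text{for every box }R''\subset R'.
\end{equation}

\emph{Step 4: The available velocities positively span $B$.} Put $b=\beta(\xi_2,\cdot)$ and $h=H(\xi_2,\cdot)$, and define
\[
Z_\theta=\{r\in R':\phi(\theta,r)=h(r)\},\quad B_\theta=\spn\, b(Z_\theta).
\]
The set of $\theta\in U_1$ with $Z_\theta\neq\emptyset$ is nonempty by (\ref{zero}), and it is open because $\partial_v\sigma\ne0$. Fix a $\theta$ in this set for which $\dim B_\theta$ is maximal. We claim that $B_\theta=B$.

Suppose not. Choose points of $Z_\theta$ whose images under $b$ form a basis of $B_\theta$. By the implicit function theorem these points continue smoothly to nearby parameters $\theta'$. By maximality their images form a basis of $B_{\theta'}$. Hence, on a box $U$ around $\theta$, there is a smooth nowhere zero map
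\[
a(\theta')\in B\cap B_{\theta'}^\perp .
\]
The separable function $K=a^\top b$ vanishes wherever $\phi=h$ in $U\times R'$. By (\ref{span}) it vanishes on no open set. Lemma~\ref{lem-key} gives $\td(\psi)<\infty$, a contradiction. This proves the claim.

Consider the convex cone generated by the vectors $\sgn(\sigma)\,b(r)$, for those $r\in R'$ with $\sigma(\xi_2,\theta,r)\neq0$. Since $\sigma$ changes sign across $Z_\theta$, the closure of this cone contains $\pm b(Z_\theta)$ and so equals $B$. A dense convex subset of $B$ is all of $B$. Thus there are finitely many $r_i\in R'$, at least one, with $\sigma(\xi_2,\theta,r_i)\ne0$, such that the fields
\[
X_i=\sgn\big(\sigma(\xi_2,\theta,r_i)\big)\,\beta(\cdot,r_i)
\]
positively span $B$ at $\xi_2$. In particular $\sum_i\lambda_iX_i(\xi_2)=0$ with all $\lambda_i>0$.

For $\xi\in M'$ near $\xi_2$, the signs of $\sigma(\xi,\theta,r_i)$ are unchanged. Moreover, a fixed set of $d$ of the $X_i$ forms a basis of $B(\xi,R')$, since that space has dimension at most $d$. Adjusting the corresponding $d$ coefficients gives, near $\xi_2$ in $M'$,
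\begin{equation}\label{pos}
\sum_i\lambda_i(\xi)X_i(\xi)=0
\end{equation}
with smooth positive $\lambda_i$.

\emph{Step 5: A closed loop.} On a nonempty open subset of this neighborhood, the Lie algebra generated by the $X_i$ has constant rank. Let $L$ be a connected local integral manifold of it. On $L$ the $X_i$ are bracket generating, and all fields $\beta(\cdot,r)$, $r\in R'$, are tangent to $L$.

We use three standard results for bracket-generating families on a connected manifold \cite[Chs.~5 and 8]{AS}. By the Chow--Rashevskii theorem, any two points are joined by arcs of the fields $\pm X_i$. By the relaxation theorem, adding nonnegative smooth combinations of the $X_i$ does not change the closure of a forward reachable set. By Krener's theorem, a dense forward reachable set is the whole manifold. In view of (\ref{pos}), any point of $L$ can therefore be steered to any other by forward arcs of the $X_i$.

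Fix $\xi_3\in L$. The argument of Step~2 gives a concatenation of forward arcs from $\xi_3$ whose nearby endpoints form a manifold tangent to all $X_i$. This manifold is open in $L$, since the $X_i$ are bracket generating. Append a return path to $\xi_3$. The endpoint $e(t)$ of the whole concatenation, as a function of the vector $t$ of positive durations, is a submersion into $L$ at some $t^0$ with $e(t^0)=\xi_3$. Restrict $t$ to a small closed ball of dimension $\dim L$, centered at $t^0$, on which $e$ is a diffeomorphism onto a neighborhood of $\xi_3$.

\emph{Step 6: A smooth periodic regressor.} For each such $t$, the identifier follows the concatenation under a piecewise constant regressor whose switching times depend continuously on $t$. At each switch, insert a smooth transition of duration $\epsilon$ along a fixed path in $R'$, flat at both ends. Add a final transition back to the initial value of the regressor. This last path may pass through any prescribed finite subset of $R'$.

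All the fields involved are tangent to $L$. So, for small $\epsilon$, the new endpoint $e_\epsilon(t)$ lies in $L$. It is continuous in $t$ and converges uniformly to $e(t)$ as $\epsilon\to0$. By invariance of the Brouwer degree, $e_\epsilon(t)=\xi_3$ for some $t$ and some $\epsilon>0$. (A similar smoothing argument is used in \cite{GS}. If $\dim L=0$, the state does not move and the conclusion is immediate.)

Steer the identifier from $\xi_0$ to $\xi_3\in M$ as in Step~2, and then repeat this smooth regressor periodically. The resulting regressor is admissible. From the arrival time on, $\xi$ and $\sigma$ are periodic, and $\sigma\ne0$ at the start of each period. Since $\dot x=-\kappa x+\sigma$, the output converges to a nonzero periodic function. $\blacksquare$

\end{document}
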